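# How fine a grid is needed to extend finite group facets to extreme inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Richard, Miller and Li gave a condition under which a facet of the cyclic group problem of order $q$ interpolates to an extreme inequality of the one-row infinite group problem. We ask by what factor $m$ the grid of breakpoints must be refined so that every facet has a piecewise linear extreme extension. If discontinuities are allowed, $m=1$ suffices. For continuous extensions no constant factor suffices: an automorphic image of the Gomory mixed integer cut needs $m=\Omega((\log q)^{1/3})$, while $m=q^{1+o(1)}$ is always enough. If the extension must also give the best possible coefficients to continuous variables, then $m=2^{O(q)}$ is enough, and for large $q$ divisible by $30$ some facet needs $m=2^{\Omega(q)}$.

## 1 Introduction

Group relaxations are a standard source of cutting planes for unstructured integer programs. Let $I=\mathbb R/\mathbb Z$ and let $C_q=\{0,\frac1q,\dots,\frac{q-1}q\}$ be its subgroup of order $q$. For a subgroup $G$ of $I$ and $r\in G\setminus\{0\}$, the group problem consists of the finitely supported solutions of
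$$\sum_{u\in G}u\,t(u)=r,\qquad t(u)\in\mathbb Z_+ .$$
As in [5], it is denoted $P(C_{q,r})$ if $G=C_q$ and $PI(r,1)$ if $G=I$. Its undominated valid inequalities $\sum_u\phi(u)t(u)\ge1$ have the following description, which we take as a definition.

**Definition 1** ([6, 7]). *A function $\phi:G\to\mathbb R_+$ is minimal if $\phi(0)=0$, $\phi$ is subadditive, and $\phi$ is symmetric, i.e., $\phi(x)+\phi(r-x)=1$ for all $x$. It is extreme if it is an extreme point of the set of minimal functions. Extreme functions on a finite group are called facets.*

For a symmetric function, subadditivity is equivalent to
$$\phi(x)+\phi(y)+\phi(z)\ge1\quad\text{whenever }x+y+z=r.\tag{1}$$
A triple for which equality holds is *tight*. If $\phi$ is a convex combination of minimal functions with positive weights, each of them inherits the tight triples of $\phi$. A bounded subadditive function is automatically nonnegative, since $n\phi(x)\ge\phi(nx)$. We also use the following results of Gomory and Johnson.

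**Theorem 2** ([7, 8]).

1. *The linear interpolation of a minimal function on $C_N$ is minimal on $I$. If the interpolation is extreme, the original function is a facet.*
2. *(Two-Slope Theorem) A continuous piecewise linear minimal function with two slopes is extreme.*
3. *(Interval Lemma) If $g$ is continuous and $g(u)+g(v)=g(u+v)$ for all $u$ and $v$ in two nondegenerate closed intervals, then $g$ is affine on these intervals.* □

Dey, Richard, Miller and Li [5, Proposition 17] proved that the interpolation of a facet on $C_q$ is extreme if its restriction to every $C_{2^jq}$ is a facet. The cost of this test is now known exactly: it suffices to examine $C_{3q}$ [2, Theorem 8.6], but not $C_{2q}$ [10].

Some facets fail the test, as an example in the published version of [5] shows. To reach all facets, one must let the function change shape on a finer grid before interpolating. Köppe and Zhou [11], building on Basu, Hildebrand and Molinaro [3], proved that this is always possible. Their extension has two slopes, and its grid depends on the denominators of the values of the facet. We study how fine the grid has to be.

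The answer depends on what is required of the continuous variables. In the mixed integer problem $MI(r,1)$, a minimal inequality gives these variables the coefficients $\mu(\pm1)=\lim_{h\downarrow0}\phi(\pm h)/h$; see Johnson [9]. Finite coefficients force $\phi$ to be continuous [5, Proposition 42]. If $\phi$ agrees with a facet $\pi$ on $C_q$, subadditivity gives
$$\mu(1)\ge q\,\pi(1/q),\qquad \mu(-1)\ge q\,\pi(-1/q).\tag{2}$$

**Definition 3.** *An $m$-extension of a facet $\pi$ of $P(C_{q,r})$ is a piecewise linear extreme function for $PI(r,1)$ that agrees with $\pi$ on $C_q$ and has its breakpoints in $C_{mq}$. It is slope-preserving if it is continuous and both inequalities in (2) are equalities.*

**Theorem 4.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Every facet of $P(C_{q,r})$ has a discontinuous $1$-extension.*

*(b) Every facet of $P(C_{q,r})$ has a continuous $m$-extension with $m\le q\exp(C\sqrt{\log q})$. For every $q\ge12$, some facet of $P(C_{q,1/q})$ has no continuous $m$-extension with $m<c(\log q)^{1/3}$.*

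*(c) Every facet of $P(C_{q,r})$ has a slope-preserving $m$-extension with $m\le8\cdot5^{q/2}$. For every $q\ge3600$ divisible by $30$, some facet of $P(C_{q,15/q})$ has neither a slope-preserving nor a continuous two-slope $m$-extension with $m<2^{\lfloor q/1800\rfloor-5}$.*

The extensions of [11] are slope-preserving and have two slopes. Part (c) shows that either property alone forces an exponential refinement, and part (b) shows that without them an almost linear one suffices. The only earlier lower bound we know is $m\ge2$, from facets that fail the interpolation test.

In Section 2 we collect three tools. In Section 3 we prove (a) and (b), and in Section 4 we prove (c). Section 5 contains concluding remarks.

## 2 Tools for studying extensions

When working with a grid $C_N$, we rescale lengths so that $C_N=\mathbb Z_N$ and $I=\mathbb R/N\mathbb Z$, and we identify a function on $\mathbb Z_N$ with its interpolation. The *increment* of the unit interval $[x,x+1]$ is $d(x)=\phi(x+1)-\phi(x)$. By symmetry, its *mirror image* $[r-x-1,r-x]$ has the same increment.

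**Definition 5.** *Let $x,y,z\in\mathbb Z_N$ and $\kappa\in\{1,2\}$ satisfy $x+y+z+\kappa=r$. The set*
$$\{(x+u,\,y+v,\,z+w): u,v,w\in[0,1],\ u+v+w=\kappa\}$$
*is a triangle, with intervals $[x,x+1]$, $[y,y+1]$ and $[z,z+1]$. It is tight if all of its triples are tight.*

A triangle is tight exactly when its three intervals have the same increment and one of its vertices is tight. The next two propositions are forms of the extremality test of Basu, Hildebrand and Köppe [1]. We include short proofs.

**Proposition 6.** *Let $\phi$ be a continuous piecewise linear extreme function whose breakpoints and right-hand side lie in $\mathbb Z_N$. Then every value of $d$ is the increment of a tight triangle.*

*Proof.* Suppose that the value $s$ is not. For $x\in\mathbb Z_N$ and $u\in[0,1]$, put $h(x+u)=u(1-u)(1-2u)$ if $d(x)=s$, and $h(x+u)=0$ otherwise. Then $h$ is nonzero and Lipschitz, vanishes on $\mathbb Z_N$, and satisfies $h(x)+h(r-x)=0$.

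Fix a triangle. Let $S$ be the slack in (1), and let $T$ be the sum of the three values of $h$. As $S$ is affine and nonnegative, its zero set is a face, possibly empty. We check that $T$ vanishes on this face. At a vertex this is clear. Along a tight edge, one coordinate is a grid point, and the other two have parameters $u$ and $1-u$ in intervals of equal increment. On a tight triangle, the common increment differs from $s$.

Since $T$ is Lipschitz, $|T|$ is at most a constant times $S$ on the triangle. There are finitely many triangles, so $\phi\pm\epsilon h$ are minimal for small $\epsilon>0$. This contradicts extremality. □

**Proposition 7.** *Let $\phi$ be minimal on $\mathbb Z_N$, and suppose that every unit interval, or its mirror image, is an interval of a tight triangle. Write $\phi$ as a convex combination of facets with positive weights. Then each of these facets interpolates to an extreme function.*

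*Proof.* Such a facet $\psi$ inherits the tight triangles of $\phi$. Let $\psi=\frac12(\psi_1+\psi_2)$ with $\psi_i$ minimal on $I$. Since $0\le\psi_i\le2\psi$, each $\psi_i$ is continuous at $0$, and hence everywhere by subadditivity. Apply the Interval Lemma near each interior point of a tight triangle. It shows that $\psi_i$ is affine on the three intervals of the triangle, and by symmetry on their mirror images. So $\psi_i$ is determined by its values on $\mathbb Z_N$, where it equals the facet $\psi$. □

Our third tool constructs minimal extensions. It is related to the symmetrized fill-in of [3].

**Proposition 8.** *Let $\pi$ be minimal on $C_q\subseteq G$. Let $\sigma:G\to\mathbb R$ be a bounded subadditive extension of $\pi$, and put $\sigma^*(x)=1-\sigma(r-x)$. Suppose that $U:G\to\mathbb R$ is symmetric, satisfies (1), and satisfies*
$$U(x+y)\le U(x)+\sigma(y)\quad\text{for all }x,y\in G.\tag{3}$$
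*Then $\phi=\operatorname{median}(\sigma^*,U,\sigma)$ is minimal on $G$ and extends $\pi$.*

*Proof.* We have $\sigma^*\le\sigma$, and both equal $\pi$ on $C_q$. Thus $\phi$ is bounded and extends $\pi$. It is symmetric because $U$ is. The functions $\sigma$ and $\sigma^*$ satisfy (3) in place of $U$, so $\phi$ does too.

Let $x+y+z=r$. If $\phi=\sigma$ at one of these points, say $y$, then $\phi(x)+\phi(y)\ge\phi(x+y)=1-\phi(z)$. Otherwise $\phi\ge U$ at all three points, and (1) follows from the hypothesis on $U$. □

## 3 Extensions for the integer infinite group problem

### 3.1 Discontinuous extensions

The following one-slope function proves Theorem 4(a). It is an infinite analogue of a construction by which Gomory [6] lifts facets from a subgroup. We write $\{\cdot\}$ for the fractional part.

**Proposition 9.** *Let $\pi$ be a facet of $P(C_{q,r})$. Put $\phi=\pi$ on $C_q$ and $\phi(x)=\{qx\}$ on $I\setminus C_q$. Then $\phi$ is extreme for $PI(r,1)$.*

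*Proof.* Symmetry is clear. Adding an element of $C_q$ to a point outside $C_q$ does not change its value. For $x,y\notin C_q$, the sum $\{qx\}+\{qy\}$ is at least $\{q(x+y)\}$, and it equals $1$ if $x+y\in C_q$. Hence $\phi$ is minimal.

Let $\phi=\frac12(\phi_1+\phi_2)$ with $\phi_i$ minimal. Then $\phi_1=\pi$ on $C_q$, and
$$\phi_1(a+t)+\phi_1(a'+t')=\phi_1(a+a'+t+t')$$
for $a,a'\in C_q$ and $t,t'>0$ with $t+t'<1/q$. Being additive and nonnegative on $[0,1/q)$, $\phi_1$ satisfies $\phi_1(t)=\lambda t$ there for some $\lambda$. For $0<t<1/q^2$ we get $q\phi_1(a+t)=\phi_1(qt)$, so $\phi_1(a+t)=\lambda t$. Taking $a'=0$ extends this to $0<t<1/q$. Symmetry gives $\lambda=q$, so $\phi_1=\phi$. □

### 3.2 Continuous extensions: a lower bound

We first show that if an extreme function is small at $\pm p$, where $p$ has large order, then it has few well-separated increments. This is a quantitative relative of Sard's theorem, with the increments of tight triangles in the role of critical values.

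**Proposition 10.** *Let $\phi$ be as in Proposition 6. Let $p\in\mathbb Z_N$ have order $q$, and let $\delta>0$ satisfy $\phi(p),\phi(-p)\le\delta$. Suppose that $d$ takes $k\ge1$ values that differ pairwise by at least $\delta$. Then $\rho=k/N$ satisfies*
$$\rho^{3/2}\ln(\rho q/3)\le160 .$$

*Proof.* By Proposition 6, choose a tight triangle for each of the $k$ values. Let $K$ be the set of left endpoints of their first intervals. For $x\in K$, the second interval has an endpoint $y_x$ such that $(u,y_x,r-u-y_x)$ is tight for both $u=x$ and $u=x+1$. This is its left endpoint if $\kappa=1$ and its right endpoint if $\kappa=2$. Since the $k$ increments are distinct, $|K|=k$, and each point occurs as $y_x$ at most twice.

For $u\in\{x,x+1\}$ and $t\in\mathbb Z$, inequality (1) gives
$$S_u(t):=\phi(u+tp)-\phi(u)+\phi(y_x-tp)-\phi(y_x)\ge0 .$$
Moreover $S_{x+1}(t)-S_x(t)=d(x+tp)-d(x)$. Therefore $S_{x+1}(t)+S_x(t)\ge|d(x+tp)-d(x)|$. Define
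$$\Lambda(w)=\sum_{t\ge1}\frac{\phi(w+tp)+\phi(w-tp)-2\phi(w)}{t^2},\qquad a_t=\sum_{x\in K}|d(x+tp)-d(x)| .$$
Summing over $t\ne0$ with weights $t^{-2}$, and then over $x$, we obtain
$$\sum_{t\ge1}\frac{a_t}{t^2}\le\sum_{x\in K}\big(\Lambda(x)+\Lambda(x+1)+2\Lambda(y_x)\big).\tag{4}$$

We first bound the right side of (4). Let $\chi$ be a character of $\mathbb Z_N$ and put $b=|\chi(p)-1|$. Passing from $\phi$ to $\Lambda$ multiplies the Fourier coefficient at $\chi$ by a number of modulus
$$\sum_{t\ge1}\frac{|\chi(p)^t-1|^2}{t^2}\le\int_0^\infty\min\{b^2,4t^{-2}\}\,dt=4b .$$
By subadditivity, $|\phi(w+p)-\phi(w)|\le\delta$ for all $w$. Parseval's identity then gives $\sum_w\Lambda(w)^2\le16\delta^2N$. By the Cauchy–Schwarz inequality, the right side of (4) is at most
$$(2+2\sqrt2)\sqrt k\cdot4\delta\sqrt N\le20\,\delta N\sqrt\rho .$$

We now bound the left side. Put $A_\ell=a_1+\dots+a_\ell$. Fix $\ell\le q$, and let $n_w$ be the number of points of $K$ among the distinct points $w-p,\dots,w-\ell p$. The average of $n_w$ over $w\in\mathbb Z_N$ is $\rho\ell$. Given $n$ reals that differ pairwise by at least $\delta$, their distances to any real number sum to at least $\delta(n^2-1)/4$. To see this, pair the largest with the smallest, and so on. Apply this fact to the number $d(w)$ and sum over $w$. By convexity,
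$$A_\ell\ge\frac{\delta N(\rho^2\ell^2-1)}4\ge\frac{\delta N\rho^2\ell^2}8\qquad\text{for }2/\rho\le\ell\le q .$$
Since $\ell^{-2}-(\ell+1)^{-2}\ge\ell^{-3}$ for $\ell\ge2$,
$$\sum_{t\ge1}\frac{a_t}{t^2}=\sum_{\ell\ge1}A_\ell\Big(\frac1{\ell^2}-\frac1{(\ell+1)^2}\Big)\ge\frac{\delta N\rho^2}8\sum_{2/\rho\le\ell\le q}\frac1\ell\ge\frac{\delta N\rho^2}8\ln\frac{\rho q}3 .$$
Comparing the two bounds proves the result. □

For $q\ge12$, choose $h$ coprime to $q$ with $q/3\le h\le q/2$. One of $(q-1)/2$, $q/2-1$ and $q/2-2$ is such an integer. Let $f=h/q$, and let
$$g(u)=\min\Big\{\frac uf,\frac{1-u}{1-f}\Big\},\qquad0\le u<1,$$
be the Gomory mixed integer cut. By Theorem 2, it restricts to a facet of $P(C_{q,f})$. Multiplication by $h$ is an automorphism of $C_q$, so $\pi(u)=g(hu)$ is a facet of $P(C_{q,1/q})$.

**Proposition 11.** *If this facet $\pi$ has a continuous $m$-extension, then $q\le27m^2\exp(4320m^3)$. In particular, $m\ge c(\log q)^{1/3}$ for an absolute constant $c>0$.*

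*Proof.* Let $\phi$ be the extension and let $N=mq$. The element $p\in C_q$ with $hp=1/q$ generates $C_q$ and satisfies $\phi(\pm p)\le\delta:=3/q$. After rescaling, $C_q=m\mathbb Z_N$ and $r=m$. Hence
$$\sum_{j=0}^{m-1}\big(d(j)-d(j-m)\big)=\phi(m)+\phi(-m)\ge1,$$
and some $j$ satisfies $d(j)\ge s+1/m$, where $s=d(j-m)$.

Walk from $j-m$ to $j$ in steps of $p$. Each step changes $d$ by at most $2\delta$. So $d$ takes a value in $[s+3i\delta,\,s+(3i+2)\delta]$ for every integer $i$ with $0\le i\le1/(3\delta m)$. This gives at least $q/(9m)$ values that differ pairwise by at least $\delta$. Proposition 10 now applies with $\rho\ge1/(9m^2)$ and gives $q\le(3/\rho)\exp(160\rho^{-3/2})$. The claim follows. □

### 3.3 Continuous extensions: an almost linear upper bound

To extend a facet, we move its values toward each other with steps of the steepest slopes. This leaves small gaps between consecutive values, and we close each gap with one exceptional step. Each exceptional step must then be placed in a tight triangle. A progression-free set keeps these triangles from interfering with each other, as in the construction of Ruzsa and Szemerédi [12]. By Behrend's theorem [4], for $k\ge2$ there are $k$ positive integers, all at most $k\exp(O(\sqrt{\log k}))$, with no three in arithmetic progression.

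**Proposition 12.** *Every facet $\pi$ of $P(C_{q,r})$ has a continuous $m$-extension in which $m$ is a power of two and both $m$ and $\mu(1)+\mu(-1)$ are at most $q\exp(C\sqrt{\log q})$, for an absolute constant $C$.*

*Proof.* *Step 1: parameters.* Let $k+1$ be the size of $\pi(C_q)\cup\{\frac12\}$. Then $k$ is even and $k\le q$. Put $D=12(k+5)$ and $H=D/3$. Both $H$ and $D/2=H+2k+10$ are even. We multiply all function values by $D$, so that the right side of (1) becomes $3H$. List the rescaled set as $0=v_0<\dots<v_k=D$. Then $v_{k-j}=D-v_j$.

Let $g_j\in[0,2)$ be the remainder of $v_j-v_{j-1}$ modulo $2$, and put
$$s_j=g_j-1,\qquad w_0=0,\qquad w_j=g_1+\dots+g_j .$$
Then $w_j\equiv v_j\pmod 2$ and $w_j+w_{k-j}=w_k=2w_{k/2}\le2k$.

Let $b_1<\dots<b_k$ be $100$ times the elements of a Behrend set. Let $L$ be the least power of two with $L\ge10b_k$, and put $m=32L$ and $N=mq$. We work in $\mathbb Z_N$, where $C_q=m\mathbb Z_N$. Let $\epsilon_j=1$ if $s_j\ge0$, and $\epsilon_j=-1$ otherwise. For $1\le j\le k$ and $e=\pm1$, define
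$$x_j^{+}=5L+b_j,\qquad x_j^{-}=7L+b_j,\qquad z_j=12L+b_j+1,$$
$$z_j^e=z_j+e\epsilon_j,\qquad y_j^e=m-1-x_j^e-z_j^e .$$
Note that $z_j^e$ is even. The points $y_j^+$ and $y_j^-$ are within $3$ of $15L-2b_j$ and $13L-2b_j$, respectively.

*Step 2: a profile $B$ on $\{0,\dots,m/2\}$.* Choose $\eta_j^e\in[-1,1)$ with $\eta_j^e+x_j^e+1\equiv ev_j\pmod2$, and set
$$\begin{aligned}
B(x_j^e+1)&=H+\eta_j^e, & B(x_j^e)&=H+\eta_j^e-es_j,\\
B(y_j^e)&=H-\eta_j^e, & B(y_j^e+1)&=H-\eta_j^e+es_j,\\
B(z_j\pm1)&=H, & B(z_j)&=H-|s_j| .
\end{aligned}$$
Call the unit intervals just specified *exceptional*. A *dip* is the set of integers within distance $8$ of one of the points $x_j^e$, $y_j^e$, $z_j$. The dips are disjoint. Extend $B$ over each dip, with increments $-1$ to the left of its exceptional intervals and $+1$ to the right. On each dip, $B$ is convex and at least $H-2$, and its two end values lie in $[H+4,H+10]$. Also set $B(0)=D/2-w_{k/2}$ and $B(m/2)=D/2$.

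We fill in the remaining values with increments $\pm1$, staying in $[H+4,D/2]$. Each gap is longer than the difference between its end values. It therefore suffices to check that the class of $B(t)+t$ modulo $2$ is the same at both ends of each gap. From left to right, this class changes as follows:

- across the dip at $x_j^e$, from $ev_{j-1}$ to $ev_j$;
- across the dip at $y_j^e$, from $-ev_j$ to $-ev_{j-1}$;
- across the dip at $z_j$, from $0$ to $0$.

The $x_j^e$ increase with $j$, the $y_j^e$ decrease with $j$, and $v_0\equiv v_k\equiv0$. So the classes match within each of the five families of dips, and each family begins and ends in class $0$. The class is also $0$ at $t=m/2$, and at $t=0$ because $B(0)=v_{k/2}-w_{k/2}$.

*Step 3: the function $U$.* Let $n(t)$ be the number of indices $j$ with $x_j^+<t$. For $a\in C_q$ with value $v_i$, and for $0\le t\le m/2$, put
$$U(a+t)=B(t)+\max\{w_i-w_{n(t)},0\}.$$
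Define $U$ elsewhere by $U(x)+U(r-x)=D$. The choices of $B(0)$ and $B(m/2)$ make this consistent. For $t\le m/2$ we have $U(a+t)\le D/2+2k$. Hence $U(a+t)\ge H+10$ for $m/2<t<m$, and $H-2\le U\le D$ everywhere.

For $0\le t<m/2$, the increment of $U$ at $a+t$ is that of $B$ at $t$, with one exception. If $t=x_j^+$ and $i\ge j$, it is $s_j-g_j=-1$. In particular, all increments lie in $[-1,1]$. For fixed $t$, the value $U(a+t)$ is a nondecreasing $1$-Lipschitz function of $v_i$, because $0\le g_j\le v_j-v_{j-1}$. These two facts give (3) for
$$\sigma(x)=\min_{a\in m\mathbb Z}\big(D\pi(a)+|x-a|\big).$$
This function is subadditive, and it extends $D\pi$ because $m\ge D$.

Next we verify (1) for $U$. Consider three points with sum $r$, and let $t_1,t_2,t_3\in[0,m)$ be their residues modulo $m$. If one residue lies in no dip, the three values sum to at least $(H+4)+2(H-2)=3H$.

Otherwise $t_1+t_2+t_3=32L$, and each residue is within $L/4$ of one of $5L,7L,12L,13L,15L$. The only ways to write $32$ as a sum of three of these multipliers are $5+15+12$ and $7+13+12$. So the residues lie in the dips at $x_i^e,y_j^e,z_l$ for a single $e$. This forces $|b_i-2b_j+b_l|<100$, hence $b_i+b_l=2b_j$, and so $i=j=l$. On these three dips, $B$ has supporting lines of the same slope $es_j$ at the points $x_j^e+1$, $y_j^e$ and $z_j^e$. These points sum to $m$, and therefore
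$$B(t_1)+B(t_2)+B(t_3)\ge B(x_j^e+1)+B(y_j^e)+B(z_j^e)=3H.\tag{5}$$
Since $U(a+t)\ge B(t)$, inequality (1) follows.

*Step 4: tight triangles.* Proposition 8 gives a minimal extension $\phi$ on $\mathbb Z_N$ with $\phi(\pm1)=1$. As $m/2\ge D$, for $a$ of value $v_i$ and $0\le t\le m/2$ we have
$$\phi(a+t)=\operatorname{median}\big(v_i-t,\ U(a+t),\ v_i+t\big).$$
For $t\le D$, the three arguments have increments $\pm1$ and are congruent to $v_i+t$ modulo $2$. So $\phi$ has increments $\pm1$ in this range. For $t\ge D$ we have $\phi=U$.

An interval of increment $1$ forms a tight triangle with its mirror image and $[0,1]$. An interval of increment $-1$ does so with its mirror image and $[-1,0]$. Up to mirror images, every other interval is a translate of an exceptional interval by an element of $C_q$, with $\phi(a+t)=B(t)$ at both ends.

Fix $j$ and $e$. Take the exceptional intervals at $x_j^e$ and $y_j^e$, and the one joining $z_j$ to $z_j^e$. Translate them by $a,a',a''\in C_q$, where $a+a'+a''=r$ and, if $e=1$, the value of $a$ is less than $v_j$. All three translates have increment $es_j$, and by the equality in (5) they form a tight triangle. The choice $a=0$ is always allowed, so these triangles contain all the remaining intervals.

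Proposition 7 now applies. Each facet that it provides restricts to $\pi$, because $\pi$ is a facet and is a convex combination of these restrictions with positive weights. Since $\phi(1)+\phi(-1)=2$, one of these facets has $\mu(1)+\mu(-1)\le2N/D$. Finally, $m\le k\exp(O(\sqrt{\log k}))$ and $D\ge12k$, which gives both bounds. □

Propositions 11 and 12 prove Theorem 4(b).

## 4 Extensions with optimal coefficients for the mixed integer problem

In this section we require equality in (2). Such extensions exist by [11]. Proposition 8 gives a short construction with a single-exponential grid. Determinant estimates for the denominators of facets appear in [10, Appendix B].

**Proposition 13.** *Every facet $\pi$ of $P(C_{q,r})$ has a slope-preserving $m$-extension with $m\le8\cdot5^{q/2}$.*

*Proof.* The facet $\pi$ solves a nonsingular integer system of $q$ equations whose rows have norm at most $\sqrt5$. By Hadamard's inequality, its values have a common denominator $Q\le5^{q/2}$. Rescale lengths so that $C_q=\mathbb Z_q$, and multiply values by $Q$. The numbers $\alpha=Q\pi(1)$ and $\beta=Q\pi(-1)$ are integers in $[1,Q]$. Let
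$$\sigma(x)=\min_{a\in\mathbb Z}\big(Q\pi(a)+\max\{\alpha(x-a),\,\beta(a-x)\}\big)$$
be the two-slope fill-in of [7], which is a subadditive extension of $Q\pi$.

Let $U$ be the continuous function of period $\frac12$ that alternates between the lines $\frac Q2+\alpha(x-\frac i2)$ and $\frac Q2-\beta(x-\frac i2-\frac14)$, $i\in\mathbb Z$. Then $U-\frac Q2$ is odd and has amplitude $\frac{\alpha\beta}{4(\alpha+\beta)}\le\frac Q8$. So $U$ is symmetric and satisfies (1). It satisfies (3) by its periodicity and its slopes.

By Proposition 8, $\operatorname{median}(\sigma^*,U,\sigma)$ is a continuous minimal extension. Its pieces lie on lines of slope $\alpha$ or $-\beta$ with intercepts in $\frac14\mathbb Z$. It is therefore slope-preserving, and it is extreme by the Two-Slope Theorem. Its breakpoints lie in $\frac1m\mathbb Z$ for $m=4(\alpha+\beta)\le8Q$. □

For the lower bound, we construct a facet that has an exponentially small nonzero second difference and whose slope-preserving extensions can use only two slopes. The next proposition supplies the small second difference.

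**Proposition 14.** *Let $k\ge1$ and $n\ge60(k+1)$. For $0\le i\le k$, put $u_i=15(k+1+i)$ and*
$$\Delta_i(f)=2f(u_i+1)-f(u_i)-f(u_i+2).$$
*There is a subadditive $\psi:\mathbb Z_n\to[0,\frac13]$ with $\psi(0)=0$ and $\Delta_0(\psi)\ne0$ that has the following property. If $f:\mathbb Z_n\to\mathbb R$ satisfies $f(a)+f(b)=f(a+b)$ whenever $\psi$ does, then $\Delta_k(f)=2^{-k}\Delta_0(f)$.*

*Proof.* Put $v_i=u_i+5$ and $A=\{u_i+j,\ v_i+j:0\le i\le k,\ 0\le j\le2\}$. The sets $\{0\}$, $A$ and $A+A$ are disjoint subsets of $[0,n)$. With $\tau_i=2^{-i}/10$, define $F$ on $A$ by
$$F(u_i)=i^2,\qquad F(u_i+1)=F(u_i+2)=i^2+\tau_i,\qquad F(v_i+j)=(i+\tfrac12)^2+\tfrac j2\tau_i .$$
Call a pair in $A\times A$ *optimal* if it minimizes $F(a)+F(b)$ among the pairs with the same sum. Choose $\epsilon>0$ with $\epsilon F\le\frac14$, and define
$$9\psi(x)=\begin{cases}0&x=0,\\ 1+\epsilon F(x)&x\in A,\\ 2+\epsilon(F(a)+F(b))&x=a+b\text{ with }(a,b)\text{ optimal},\\ 3/2&\text{otherwise.}\end{cases}$$
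Subadditivity holds on $A\times A$, with equality for optimal pairs. For any other two nonzero points, the values of $9\psi$ sum to at least $\frac52\ge\max9\psi$. Also $\Delta_0(\psi)=\epsilon\tau_0/9\ne0$.

The sum of a pair determines how many of its members have the form $v_i+j$, the total of the indices $i$, and the total of the offsets $j$. The quadratic part of $F(a)+F(b)$ is least when the indices are as balanced as possible. Any other choice costs at least $1$ more, whereas the remaining part lies in $[0,\frac15]$. Comparing the remaining parts shows that both pairs in each of the following rows are optimal, for $0\le i<k$:
$$\begin{array}{ll}
(v_i,\ v_i+2) & (v_i+1,\ v_i+1)\\
(u_i+2,\ v_i) & (u_i,\ v_i+2)\\
(u_{i+1}+1,\ v_i) & (u_{i+1},\ v_i+1)\\
(u_i+1,\ u_{i+1}+2) & (u_i+2,\ u_{i+1}+1).
\end{array}$$
Up to order, the only other balanced pair with one of these sums is $(u_i+1,v_i+1)$. It costs $\tau_i/2$ more than the pairs in the second row.

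The two pairs in a row have the same sum, so they give the same value of $f(a)+f(b)$. Write $a_i=f(u_i+1)-f(u_i)$ and $b_i=f(u_i+2)-f(u_i+1)$. The first three rows give $a_{i+1}=(a_i+b_i)/2$, and the last gives $b_{i+1}=b_i$. Hence $\Delta_i(f)=a_i-b_i$ is halved at each step. □

**Proposition 15.** *Let $q=30n\ge3600$ and $k=\lfloor q/1800\rfloor-1$. There is a facet $\pi$ of $P(C_{q,15/q})$ such that $m\ge2^{k-4}$ for every continuous $m$-extension of $\pi$ that is slope-preserving or has two slopes.*

*Proof.* Rescale lengths so that $C_q=\mathbb Z_q$ and $r=15$. With $\psi$ from Proposition 14, define, for $i\in\mathbb Z_n$ and $|t|\le7$,
$$15\,\theta(30i+t)=|t|+\psi(i),\qquad 15\,\theta(30i+15+t)=15-|t|-\psi(-i).$$

We first show that $\theta$ is minimal. It is symmetric and vanishes at $0$. It differs by at most $\frac1{45}$ from the minimal function $\theta_0(x)=\operatorname{dist}(x,30\mathbb Z)/15$, whose positive slacks in (1) are at least $\frac1{15}$. So we need only check the tight triples of $\theta_0$.

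Such a triple contains at most one point of the second form. If it contains none, then $\theta\ge\theta_0$ at all three points. Otherwise it is $(30i_1+t_1,\ 30i_2+t_2,\ 30i_3+15+t_3)$. Here $t_1+t_2+t_3$ is a multiple of $30$, so it is $0$, and $i_3=-i_1-i_2$. The slack of $\theta$ is then $(\psi(i_1)+\psi(i_2)-\psi(i_1+i_2))/15\ge0$.

Write $\theta$ as a convex combination of facets with positive weights. One of them, $\pi$, satisfies $\Delta_0(f)\ne0$ for $f(i)=\pi(30i)$. It inherits the additive relations of $\theta$, so Proposition 14 gives
$$0<|\Delta_k(f)|\le2^{1-k}.\tag{6}$$

Put $\alpha=\pi(1)$ and $\beta=\pi(-1)$. The inherited relations also give $15\alpha=\pi(15)=1$ and
$$\pi(30i+t)=\pi(30i)+t\alpha,\qquad \pi(30i-t)=\pi(30i)+t\beta\qquad(0\le t\le7).$$
Counting mirror images, each period of length $30$ contains $14$ intervals of increment $\alpha$ and $14$ of increment $-\beta$. Call these intervals *forced*. The other two, $[30i+7,30i+8]$ and $[30i-8,30i-7]$, have increments in $[-\beta,\alpha]$ by subadditivity. All $q$ increments sum to zero, so
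$$\tfrac78\alpha\le\beta\le\tfrac87\alpha .$$

Let $\phi$ be a slope-preserving $m$-extension of $\pi$. By subadditivity, all its slopes lie in $[-\beta,\alpha]$. So $\phi$ is affine on each forced interval. On the other two kinds of interval we have, respectively,
$$\phi\ge7\alpha-\beta\ge\tfrac{41}{105}>\tfrac13\qquad\text{and}\qquad\phi\ge7\beta-\alpha\ge\tfrac{41}{120}>\tfrac13 .$$
Consider a tight triangle of $\phi$ on the grid $C_{mq}$. At its center, one of the three values is at most $\frac13$. Hence one of its intervals lies in a forced interval, and its common slope is $\alpha$ or $-\beta$. By Proposition 6, $\phi$ has no other slope.

It remains to treat any continuous $m$-extension $\phi$ with two slopes. These slopes are $\alpha'\ge\alpha$ and $-\beta'\le-\beta$. On each interval of the fine grid, $\phi(x)+\beta'x$ increases by $0$ or by $(\alpha'+\beta')/m$. So $\Delta_k(f)$ is an integer multiple of $(\alpha'+\beta')/m$. Since $\alpha'+\beta'\ge\frac{15}8\alpha=\frac18$, inequality (6) yields $\frac1{8m}\le2^{1-k}$. □

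Propositions 13 and 15 prove Theorem 4(c). For the facet of Proposition 15, the least possible value of $\mu(1)+\mu(-1)$ is $q(\alpha+\beta)\ge q/8$. By Proposition 12, giving up a factor $q^{o(1)}$ in this sum reduces the required refinement from exponential to at most $q^{1+o(1)}$.

## 5 Conclusion

The method of [5] keeps the shape of a facet fixed along the chain $C_q\subset C_{2q}\subset C_{4q}\subset\cdots$. Our results show how far it can be extended by letting the shape change during the first steps. No bounded number of steps handles all facets, but $(1+o(1))\log_2q$ steps do. If the continuous variables must keep their best coefficients, some facets cannot be handled in fewer than $\Omega(q)$ steps. Discontinuous extreme functions, whose study was advocated in [5], need no refinement at all.

The bounds for slope-preserving extensions match up to the constant in the exponent, when $30$ divides $q$. The bounds for continuous extensions do not match: the worst-case factor lies between $c(\log q)^{1/3}$ and $q^{1+o(1)}$, and we leave its order of growth open.

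## References

[1] Basu, A., Hildebrand, R., Köppe, M.: Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case. Math. Oper. Res. **40**, 105–129 (2015)

[2] Basu, A., Hildebrand, R., Köppe, M.: Light on the infinite group relaxation, Parts I and II. 4OR **14**, 1–40 and 107–131 (2016)

[3] Basu, A., Hildebrand, R., Molinaro, M.: Minimal cut-generating functions are nearly extreme. Math. Program. **172**, 329–349 (2018)

[4] Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)

[5] Dey, S.S., Richard, J.-P.P., Miller, L.A., Li, Y.: Extreme inequalities for infinite group problems. Preprint (2006), whose numbering we use. Published as: On the extreme inequalities of infinite group problems. Math. Program. **121**, 145–170 (2010)

[6] Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. **2**, 451–558 (1969)

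[7] Gomory, R.E., Johnson, E.L.: Some continuous functions related to corner polyhedra, Parts I and II. Math. Program. **3**, 23–85 and 359–389 (1972)

[8] Gomory, R.E., Johnson, E.L.: T-space and cutting planes. Math. Program. **96**, 341–375 (2003)

[9] Johnson, E.L.: On the group problem for mixed integer programming. Math. Program. Study **2**, 137–179 (1974)

[10] Köppe, M., Zhou, Y.: New computer-based search strategies for extreme functions of the Gomory–Johnson infinite group problem. Math. Program. Comput. **9**, 419–469 (2017)

[11] Köppe, M., Zhou, Y.: All cyclic group facets inject. arXiv:1807.09758 (2018)

[12] Ruzsa, I.Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai **18**, 939–945 (1978)
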